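\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\bf Federated Averaging with Long Hamiltonian Trajectories: A Sharp Mixing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Averaging Hamiltonian Monte Carlo (FA-HMC), each node runs $T$ Hamiltonian trajectories of length $h$ and a server averages the end points. We determine how large $h$ may be for strongly convex, $L$-smooth local potentials. With $K$ leapfrog steps and any $T\ge2$, there is a phase transition at $\sqrt L\,h=\tau_K$. The constant $\tau_K$ is given by a Gauss--Radau node, and for exact flows it is the first zero $2.4048\ldots$ of the Bessel function $J_0$. Below the threshold, FA-HMC contracts at a dimension-free rate and its stationary law satisfies a dimension-free log-Sobolev inequality. Above it, for every large enough condition number, the stationary law can split into two distant halves, and passing between them takes $e^{\Omega(d)}$ rounds in dimension $d$. This happens even when all nodes hold the same data, provided their momenta are not identical. For each fixed condition number and even $T$, we show that the transition occurs exactly where a worst-case synchronous coupling stops contracting. It can therefore occur while every local sampler mixes at a dimension-free rate.
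\end{abstract}

\noindent{\it Keywords:} Hamiltonian Monte Carlo, Federated averaging, Synchronous coupling, Metastability, Phase transition

\section{Introduction}

Bayesian federated learning aims to sample a posterior whose data are spread over many nodes and cannot be pooled. Communication is the scarce resource, so the usual design follows federated averaging \citep{mcmahan}: the nodes work alone for a while, and a server then averages their states. \citet{liang24} proposed Hamiltonian Monte Carlo (HMC) for the local work. Their algorithm, FA-HMC, draws local momenta that are partly shared and partly private.

The appeal of HMC is that it can follow long trajectories. On a single device, the exact flow preserves the posterior at every length $h$, and long random lengths accelerate mixing \citep{mitra,monmarche}. The theory of FA-HMC requires $h\le1/\sqrt L$, where $L$ is the smoothness constant. This restriction comes from an argument that couples two trajectories through a common momentum. On a single device, such a coupling is only a method of proof. An average of end points, however, conserves no energy and has no known invariant law to fall back on. So how long can the local trajectories be before averaging breaks the sampler, and what goes wrong at that point?

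We make three contributions.

(1) We find the largest length at which trajectories with a common momentum contract for every condition number. It is $\tau_K/\sqrt L$, where $\tau_1=2$ is the classical step-size limit of gradient descent and $\tau_\infty=2.4048\ldots$. The standard contraction lemma for exact HMC covers $h\le1/(2\sqrt L)$ \citep{chenvempala}. Throughout the larger range, FA-HMC mixes rapidly and has a concentrated stationary law.

(2) We prove that this threshold belongs to the algorithm and not merely to the coupling. Beyond it, there are strongly log-concave problems, satisfying the regularity and heterogeneity assumptions of \citet{liang24}, on which FA-HMC needs exponentially many rounds to mix. Any positive share of private momentum is enough to cause this. So is gradient heterogeneity of size $\beta\sqrt d$, for any $\beta>0$.

(3) We show that averaging is responsible. For every condition number above one, there are lengths at which each local sampler has a dimension-free spectral gap while FA-HMC is exponentially slow. With longer trajectories, even of random length, FA-HMC can diverge on a one-dimensional Gaussian posterior.

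\paragraph{Roadmap:} Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:alg} recalls the algorithm and its assumptions. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open. Related work and the remaining proofs are in the Supplementary Material.

\section{Preliminary}\label{sec:prelim}

\subsection{Problem Setup}

Node $c\in\{1,\dots,N\}$ holds a potential $f^{(c)}:\R^d\to\R$ and has weight $w_c>0$, with $\sum_cw_c=1$. The posterior is $\pi_f\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$, and $\theta^*$ is the minimizer of $f$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\W$ for the 2-Wasserstein distance. A law $\nu$ has \emph{log-Sobolev constant} at most $C$ if $\operatorname{Ent}_\nu(g^2)\le2C\int\|\nabla g\|^2d\nu$ for all $g\in C_c^\infty$. In that case every 1-Lipschitz function has variance at most $C$ under $\nu$.

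\subsection{Hamiltonian Trajectories and HMC}

Fix a length $h>0$ and a number of leapfrog steps $K\in\{1,2,\dots,\infty\}$, and let $\eta=h/K$. The case $K=\infty$, $\eta=0$ means the exact flow. To treat both cases together, let $\ell$ be Lebesgue measure on $[0,h)$ if $K=\infty$, and let $\ell=\frac\eta2\delta_0+\eta\sum_{k=1}^{K-1}\delta_{k\eta}$ otherwise. The \emph{trajectory} with initial position $x_0$, momentum $p$ and restoring force $F$ is
\begin{equation}\label{eq:traj}
x_t=x_0+tp-\int_{[0,t)}(t-s)F_s\,\ell(ds).
\end{equation}
Here $t$ ranges over $[0,h]$ if $K=\infty$ and over $\{0,\eta,\dots,h\}$ otherwise. The trajectory starts \emph{from rest} if $p=0$.

For $F_t=\nabla f(x_t)$, equation \eqref{eq:traj} gives the positions of the Hamiltonian flow or of the leapfrog scheme, and we write $x_h=\Phi_f(x_0,p)$. One HMC iteration is $\theta\mapsto\Phi_f(\theta,p)$ with $p\sim N(0,I_d)$.

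\section{FA-HMC Algorithm and Assumptions}\label{sec:alg}

We study the algorithm of \citet{liang24} with exact gradients and a constant step size. Its other parameters are the number $T$ of local iterations and the momentum correlation $\rho\in[0,1]$. One communication round takes $\theta_r$ to $\theta_{r+1}$ as follows.
\begin{enumerate}
\item Every node sets $\theta^{(c)}=\theta_r$.
\item Repeat $T$ times: draw independent $\xi,\xi^{(1)},\dots,\xi^{(N)}\sim N(0,I_d)$, and let each node update
\[
\theta^{(c)}\leftarrow\Phi_{f^{(c)}}(\theta^{(c)},p^{(c)}),\qquad p^{(c)}=\sqrt\rho\,\xi+\sqrt{(1-\rho)/w_c}\;\xi^{(c)}.
\]
\item The server sets $\theta_{r+1}=\sum_cw_c\theta^{(c)}$.
\end{enumerate}
The sequence $(\theta_r)$ is a Markov chain, and $\nu_r$ denotes the law of $\theta_r$.

\subsection{Assumptions}

\begin{assumption}[Convexity and smoothness]\label{as:convex}
Each $f^{(c)}$ is $C^2$ and satisfies $\mu I\preceq\nabla^2f^{(c)}\preceq LI$, where $\mu>0$. We put $\kappa=L/\mu$.
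\end{assumption}

\begin{assumption}[Hessian smoothness]\label{as:hess}
For all $c$ and all $\theta,\theta',p\in\R^d$,
\[
\|(\nabla^2f^{(c)}(\theta)-\nabla^2f^{(c)}(\theta'))p\|\le L_H\|\theta-\theta'\|\,\|p\|_\infty .
\]
\end{assumption}

Both assumptions are taken from \citet{liang24}. Our positive results for FA-HMC use only the first. Our hard instances satisfy both.

\section{Theoretical Results}\label{sec:theory}

Section~\ref{sec:main} states the threshold that holds uniformly in $\kappa$. Section~\ref{sec:criterion} derives it from a criterion for each fixed $\kappa$.

\subsection{Main Results}\label{sec:main}

Let $P_n$ be the Legendre polynomials. Let $z_K$ be the largest zero of $P_K+P_{K-1}$, which is the largest node of the $K$-point Gauss--Radau rule with a fixed node at $-1$. Define
\[
\tau_K=K\sqrt{2(1-z_K)}\quad(K<\infty),\qquad \tau_\infty=\text{the first positive zero of }J_0 .
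\]
For example, $\tau_1=2$, $\tau_2=4/\sqrt3\approx2.309$, $\tau_3\approx2.363$ and $\tau_\infty\approx2.405$.

\begin{definition}\label{def:meta}
The parameters $(\mu,L,h,K,T)$ \emph{admit metastability} if the following holds for every $N\ge2$ with equal weights, and for all $\rho\in[0,1]$ and $\beta\ge0$ with $(\rho,\beta)\ne(1,0)$. There are constants $c_*,C,L_H>0$ such that, for all large $d$, there exist:
\begin{itemize}
\item smooth potentials satisfying Assumptions \ref{as:convex} and \ref{as:hess}, for which each $\nabla f^{(c)}-\nabla f$ is a constant vector of norm at most $\beta\sqrt d$;
\item a stationary law $\nu$ of FA-HMC with $\int\|\theta-\theta^*\|^2d\nu\le Cd$;
\item sets $A,A'\subset\R^d$ at distance at least $c_*\sqrt d$ from each other, with
\[
\nu(A),\,\nu(A')\in\big[\tfrac12-e^{-c_*d},\tfrac12\big],\qquad \PP_\nu(\theta_0\in A,\ \theta_1\notin A)\le e^{-c_*d}.
\]
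\end{itemize}
\end{definition}

The excluded pair $(\rho,\beta)=(1,0)$ means identical potentials and identical momenta, which is single-device HMC.

Metastability rules out both fast mixing and reliable uncertainty quantification. The initial law $\nu_0=\nu(\cdot\mid A)$ has density at most $3$ with respect to $\nu$. It also satisfies the initial condition $\W(\nu_0,\pi_f)^2=O(d)$ of \citet{liang24}. Yet a union bound gives $\nu_r(A)\ge1-3re^{-c_*d}$, so $\nu_r$ stays at total variation distance at least $1/4$ from $\nu$ for $e^{c_*d}/12$ rounds. Moreover, the 1-Lipschitz function $\operatorname{dist}(\cdot,A)$ has variance $\Omega(d)$ under $\nu$, while its posterior variance is at most $1/\mu$.

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $K\in\{1,2,\dots,\infty\}$ and $\delta=1-Lh^2/\tau_K^2$.
\begin{enumerate}
\item[(i)] Suppose $\sqrt L\,h<\tau_K$ and Assumption \ref{as:convex} holds. For all $d$, $N$, $(w_c)$, $T$ and $\rho$, FA-HMC has a unique stationary law $\nu$. Its log-Sobolev constant is at most $30/(\delta\mu)$, and
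\[
\W(\nu_r,\nu)^2\le\Big(1-\frac{\delta\mu h^2}{5}\Big)^{Tr}\W(\nu_0,\nu)^2 .
\]
\item[(ii)] Suppose $\sqrt L\,h>\tau_K$. There is $\kappa_0$, depending only on $K$ and $Lh^2$, such that the parameters admit metastability for every $\kappa\ge\kappa_0$ and every $T\ge2$.
\end{enumerate}
\end{theorem}

Thus, from an initial distance of order $\sqrt d$, the worst-case number of rounds to reach stationarity jumps from $O(\log d)$ to $e^{\Omega(d)}$. Leapfrog is stable on Gaussians whenever $\sqrt L\,h<2K$, so for $K\ge2$ the jump occurs well inside its stability region.

\subsection{A Criterion at Every Condition Number}\label{sec:criterion}

A \emph{curvature schedule} is a measurable family $H=(H_t)_{0\le t\le h}$ of symmetric matrices, of any common size, with $\mu I\preceq H_t\preceq LI$. The trajectory from rest with force $H_tx_t$ ends at $x_h=M[H]x_0$ for a matrix $M[H]$. For the constant scalar schedule $H_t=\lambda$ we write $M(\lambda)$. Define the \emph{amplification factor}
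\[
\Gamma=\Gamma(\mu,L,h,K)=\sup_H\|M[H]\|,
\]
and put $S=\sinh(\sqrt L\,h)/\sqrt L$.

\begin{proposition}[Rapid mixing]\label{prop:fast}
Suppose $\Gamma<1$ and Assumption \ref{as:convex} holds. Then FA-HMC has a unique stationary law $\nu$, with log-Sobolev constant at most $S^2/(1-\Gamma^2)$, and $\W(\nu_r,\nu)\le\Gamma^{Tr}\W(\nu_0,\nu)$. If also $K=\infty$ and $\rho=1$, then for every $T$,
\[
\W(\nu,\pi_f)\le\frac{hS}{1-\Gamma}\sum_cw_c\|\nabla f^{(c)}-\nabla f\|_{L^2(\pi_f)} .
\]
\end{proposition}

This direction is a standard consequence of contraction. The last bound shows why long trajectories are worth using when the nodes are similar. The converse is our main technical result.

\begin{theorem}[Metastability]\label{thm:slow}
Suppose $\Gamma>1$ and $\eta^2\mu<4$. The parameters admit metastability for every even $T$. They also do so for every odd $T$ with $\Gamma^{T-1}M(\mu)>1$.
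\end{theorem}

One might expect $\Gamma$ to be far too pessimistic. It lets the Hessian depend on the time since the last momentum draw, whereas a potential sees only the position. Indeed, the position of stationary exact HMC has the same law at all times. Averaging removes this protection. After each synchronization the nodes drift apart, because of private momentum or differing gradients. In high dimension the amount of drift is nearly deterministic, so the position reveals the time since the last synchronization. A fixed convex potential can read this clock and play any curvature schedule.

It remains to locate the boundary $\Gamma=1$.

\begin{theorem}[Sharp contraction range]\label{thm:gamma}
If $\sqrt L\,h<\tau_K$, then $\Gamma^2\le1-\delta\mu h^2/5$. If $\sqrt L\,h>\tau_K$, then $\lim_{\mu\downarrow0}\Gamma>1$.
\end{theorem}

The proof expands the squared distance between two trajectories exactly. This reduces contraction to a weighted Wirtinger inequality. Its best constant is the first Dirichlet eigenvalue of a disc when $K=\infty$, and an eigenvalue of the Legendre recurrence when $K<\infty$.

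\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:energy} gives $\tau_K\le\sqrt6$, so $S\le2.4h$ in case (i). That case now follows from Proposition \ref{prop:fast} and Theorem \ref{thm:gamma}. In case (ii), $M(\mu)\to1$ as $\mu\downarrow0$. For small $\mu$ we therefore have $\Gamma>1$, $\Gamma^2M(\mu)>1$ and $\eta^2\mu<4$, and Theorem \ref{thm:slow} applies to every $T\ge2$. By scaling, these conditions involve only $K$, $Lh^2$ and $\kappa$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two Leapfrog Steps}

Take $K=2$, $\eta=1$ and $L=2$, and let $\mu\downarrow0$. Then $M[H]=2(I-H_1/2)(I-H_0/2)-I$. If $H_0$ and $H_1$ commute, this matrix has norm at most one. Now let $I-H_0/2$ and $I-H_1/2$ be the projections onto the lines at angles $30^\circ$ and $60^\circ$ in the plane. Then $\|M[H]e_1\|^2=7/4$. The expansion comes from a rotating Hessian, so it cannot be seen on Gaussian or product targets.

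\subsection{Exact Flows: FA-HMC vs Single-Device HMC}

Take $K=\infty$ and any $\kappa>1$. Use the scalar schedule that equals $L$ until time $t_0=\pi/(2\sqrt L)$ and $\mu$ afterwards. It gives $M[H]=-\sqrt\kappa\sin(\sqrt\mu(h-t_0))$. Hence $\Gamma>1$ on the nonempty interval
\begin{equation}\label{eq:window}
\frac\pi2+\sqrt\kappa\arcsin\frac1{\sqrt\kappa}<\sqrt L\,h<\pi .
\end{equation}
For $\kappa=2$ the left end is about $2.68$. By Theorem \ref{thm:slow}, every such length admits metastability with $T=2$. The next statement is a routine application of known tools, included only as a baseline.

\begin{proposition}[One device]\label{prop:single}
Let $K=\infty$ and $\sqrt L\,h<\pi$, and let $f$ satisfy Assumptions \ref{as:convex} and \ref{as:hess}. The HMC kernel $P$ satisfies $\Var_{\pi_f}(Pg)\le(1-c_*)\Var_{\pi_f}(g)$ for all $g\in L^2(\pi_f)$, where $c_*>0$ depends only on $\mu,L,L_H,h$.
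\end{proposition}

Consider the hard instances in the window \eqref{eq:window} with $\rho=1$. Each node runs an exact sampler for $\pi_{f^{(c)}}$ with a dimension-free spectral gap. HMC on the pooled data has such a gap too. Only the averaged chain is slow.

\subsection{Random Trajectory Lengths}

On one device, randomizing the length removes the restriction on $h$, and lengths of order $1/\sqrt\mu$ give acceleration \citep{mitra,bourabee26}. Under averaging, such lengths can make the chain diverge.

\begin{proposition}[Divergence]\label{prop:diverge}
Let $\kappa\ge41$, $d=T=1$, $K=\infty$, and $N=2$ with equal weights. There are potentials satisfying Assumptions \ref{as:convex} and \ref{as:hess}, with $\pi_f$ Gaussian, and a constant $C$ with the following property. However the nodes choose their trajectory lengths in $[10/\sqrt L,\ \pi/(2\sqrt\mu)]$, and for every $\rho$ and every $\theta_0\ne0$,
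\[
\PP\big(|\theta_r|\ge2^{r-1}|\theta_0|\text{ for all }r\big)\ge1-C/|\theta_0| .
\]
\end{proposition}

\section{Conclusions and Future Work}\label{sec:conclusion}

For FA-HMC with at least two local iterations, $\tau_K/\sqrt L$ is the exact limit on the trajectory length for guarantees that cover all condition numbers. The limit concerns mixing and concentration. With heterogeneous data, small bias can require much shorter trajectories, as \citet{liang24} show. Our hard instances are also built for the purpose, and we make no claim about how often statistical models behave like them.

Several cases remain open. For $T=1$ we have rapid mixing below $\tau_K$ and divergence for long exact flows, but we do not know the threshold. At a fixed $\kappa$, our criterion leaves out the boundary $\Gamma=1$ and the odd values of $T$ not covered by Theorem \ref{thm:slow}. It would also be useful to find the threshold for the control-variate method of \citet{liang26}.

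\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Related Work}

\paragraph{Federated sampling:} \citet{deng} analyzed federated averaging of Langevin steps with correlated noise, and \citet{plassier} added control variates. \citet{liang24} introduced FA-HMC and proved convergence for $h\le1/\sqrt L$. They also proved a polynomial lower bound, which comes from the bias on Gaussian targets. \citet{liang26} reduce that bias with a control variate, under the condition $h\le\sqrt\mu/(2L)$. These works study accuracy when trajectories are short. We know of no earlier sharp mixing threshold for these samplers, and of no exponential lower bound for them on strongly log-concave targets.

\paragraph{Contraction of HMC:} Contraction under a common momentum was proved for $h\le\sqrt\mu/(2\sqrt2L)$ by \citet{mangoubi}, for $h\le\mu^{1/4}/(2L^{3/4})$ by \citet{lsv}, and for $h\le1/(2\sqrt L)$ by \citet{chenvempala}. \citet{bez} treat leapfrog steps and nonconvex potentials. Differentiating the squared distance twice and using co-coercivity goes back to Chen and Vempala. Weighted time integrals along Hamiltonian trajectories also underlie the acceleration results of \citet{wang} and \citet{mitra}. The new parts of Theorem \ref{thm:gamma} are the reduction to a sharp eigenvalue problem, its exact leapfrog version, and the matching example.

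\paragraph{Other tools:} Proposition \ref{prop:fast} is an argument about iterated random functions \citep{df}. Building a convex function around a prescribed bad orbit is familiar from counterexamples for the heavy-ball method \citep{lrp,gtd}. Our construction adds the clock created by averaging. The proof of Proposition \ref{prop:single} is an infinitesimal form of the one-shot coupling of \citet{be}, under the Frobenius condition on the Hessian used by \citet{cg}.

\section{Preliminary Lemmas}

\begin{lemma}[Stability]\label{lem:gronwall}
Suppose two trajectories have forces with $\|F_t-F'_t\|\le L\|x_t-x'_t\|+g_t$, where $g\ge0$. Then
\[
\max_t\|x_t-x'_t\|\le\cosh(\sqrt L\,h)\|x_0-x'_0\|+S\Big(\|p-p'\|+\int g\,d\ell\Big).
\]
\end{lemma}

\begin{proof}
The kernel $t-s$ in \eqref{eq:traj} is nonnegative. So $\|x_t-x'_t\|$ is at most the solution of
\[
z_t=\|x_0-x_0'\|+t\|p-p'\|+\int_{[0,t)}(t-s)(Lz_s+g_s)\,\ell(ds).
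\]
This solution is $z_t=C_t\|x_0-x_0'\|+S_t\|p-p'\|+\int_{[0,t)}S_{t-s}\,g_s\,\ell(ds)$. For $K=\infty$ we have $C_t=\cosh(\sqrt Lt)$ and $S_t=\sinh(\sqrt Lt)/\sqrt L$. For $K<\infty$ we have $C_{k\eta}=\cosh k\phi$ and $S_{k\eta}=\eta\sinh k\phi/\sinh\phi$, where $\cosh\phi=1+\eta^2L/2$. The latter are smaller, because $\phi\le\eta\sqrt L\le\sinh\phi$.
\end{proof}

In particular, $M[H]$ is continuous in $H$ for the $L^1(\ell)$ norm.

Define the inner product $[F,G]=2\int(h-t)\langle F_t,G_t\rangle\,\ell(dt)$, for which $[1,1]=h^2$. For a trajectory from rest with force $F$, put
\[
Q(F)=\begin{cases}2\int_0^h(h-t)\|\dot x_t\|^2dt,&K=\infty,\\[2pt]
\sum_{k=0}^{K-1}(2K-2k-1)\|x_{(k+1)\eta}-x_{k\eta}\|^2,&K<\infty.\end{cases}
\]
This is a quadratic form in $F$ that does not depend on $x_0$.

\begin{lemma}[Distance identity and Wirtinger inequality]\label{lem:energy}
Every trajectory from rest with bounded force $F$ satisfies
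\begin{align}
\|x_h\|^2-\|x_0\|^2&=Q(F)-[x,F],\label{eq:identity}\\
Q(F)&\le(h/\tau_K)^2[F,F],\label{eq:wirtinger}\\
[x-x_0,x-x_0]&\le h^2Q(F)/4.\label{eq:drift}
\end{align}
Equality holds in \eqref{eq:wirtinger} for some bounded scalar $F$ with $[F,F]>0$. Also $\tau_K^2\le6$.
\end{lemma}

\begin{proof}
\emph{Exact flow.} We have $\frac{d^2}{dt^2}\|x\|^2=2\|\dot x\|^2-2\langle x,F\rangle$ and $\dot x_0=0$, so \eqref{eq:identity} is Taylor's formula. Put $u(s)=\dot x_{h-s}$, so that $u(h)=0$. Then \eqref{eq:wirtinger} reads
\[
\int_0^hs\|u(s)\|^2ds\le(h/\tau_\infty)^2\int_0^hs\|u'(s)\|^2ds .
\]
This holds in each coordinate, because the disc of radius $h$ has first Dirichlet eigenvalue $(\tau_\infty/h)^2$. The radial eigenfunction $u(s)=J_0(\tau_\infty s/h)$ gives equality. For \eqref{eq:drift}, use $\|x_t-x_0\|^2\le t\int_0^t\|\dot x_s\|^2ds$ and $t(h-t)\le h^2/4$, and exchange the integrals. Finally, $\tau_\infty^2<5.79$.

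\emph{Leapfrog.} Put $x_{-\eta}=x_\eta$ and $v_k=x_{(k+1)\eta}-x_{k\eta}$. Then $v_{-1}=-v_0$, and $v_k-v_{k-1}=-\eta^2F_{k\eta}$ for $0\le k<K$. The second differences of $a_k=\|x_{k\eta}\|^2$ are
\[
\Delta_k:=a_{k+1}-2a_k+a_{k-1}=\|v_k\|^2+\|v_{k-1}\|^2-2\eta^2\langle x_{k\eta},F_{k\eta}\rangle .
\]
Since $a_{-1}=a_1$, we have $a_K-a_0=\frac K2\Delta_0+\sum_{k=1}^{K-1}(K-k)\Delta_k$. This is \eqref{eq:identity}. Inequality \eqref{eq:drift} follows as before from $\|x_{k\eta}-x_0\|^2\le k\sum_{j<k}\|v_j\|^2$.

For \eqref{eq:wirtinger} we may assume that $F$ is scalar. The values of $F$ at the $K$ evaluation times correspond bijectively to the numbers $u_n=v_{K-1-n}$, $0\le n<K$. In these variables,
\[
Q=\sum_{n=0}^{K-1}(2n+1)u_n^2,\qquad D:=\frac{\eta^2}2[F,F]=\sum_{n=1}^{K-1}n(u_n-u_{n-1})^2+2Ku_{K-1}^2 .
\]
A nonzero $u$ is a critical point of $D/Q$ with value $1-z$ exactly when
\[
(n+1)u_{n+1}+nu_{n-1}=(2n+1)zu_n\quad(0\le n<K),\qquad u_K:=-u_{K-1}.
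\]
This is the Legendre recurrence, so it is equivalent to $u_n=u_0P_n(z)$ and $P_K(z)+P_{K-1}(z)=0$. Hence $\min D/Q=1-z_K$, which gives \eqref{eq:wirtinger} and its equality case. The force $F\equiv1$ has $[F,F]=h^2$ and $Q=\eta^4(K^4/6+K^2/12)\ge h^4/6$, so $\tau_K^2\le6$.
\end{proof}

\section{Proof of Theorem \ref{thm:gamma}}

\paragraph{Below the threshold.} Let $F_t=H_tx_t$ for a curvature schedule $H$. Since $H_t^2\preceq LH_t$, we have $[F,F]\le L[x,F]$. So \eqref{eq:wirtinger} gives $Q(F)\le(1-\delta)[x,F]$, and \eqref{eq:identity} gives
\[
\|x_h\|^2\le\|x_0\|^2-\delta[x,F].
\]
Next, $\mu[x,x]\le[x,F]$. The triangle inequality and \eqref{eq:drift} yield
\[
h\|x_0\|\le[x,x]^{1/2}+[x-x_0,x-x_0]^{1/2}\le\big(\mu^{-1/2}+h/2\big)[x,F]^{1/2}.
\]
Since $\mu h^2\le6$ and $(1+\sqrt6/2)^2<5$, we obtain $[x,F]\ge\mu h^2\|x_0\|^2/5$. This proves the first claim.

\paragraph{Above the threshold.} Let $g$ be a scalar force attaining equality in \eqref{eq:wirtinger}. Then $Q(g)>[g,g]/L$. Let $y$ be the scalar trajectory from rest at $0$ with force $g$, and put $a_t=g_t/L-y_t$. In the plane, define
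\[
H^\eps_t=L\,n_tn_t^{\top},\qquad n_t=\frac{\eps a_te_1+e_2}{\sqrt{1+\eps^2a_t^2}} .
\]
Let $x$ be the trajectory from rest at $e_1$ with force $F_t=H^\eps_tx_t$. The trajectory $x'_t=e_1+\eps y_te_2$ has force $\eps g_te_2$, and $H^\eps_tx'_t=\eps g_te_2+O(\eps^2)$. By Lemma \ref{lem:gronwall}, $x=x'+O(\eps^2)$, so $F=\eps ge_2+O(\eps^2)$ uniformly in $t$.

Because $H_t^\eps/L$ is a projection, $[x,F]=[F,F]/L$ exactly. Now \eqref{eq:identity} gives
\[
\|x_h\|^2-1=\eps^2\big(Q(g)-[g,g]/L\big)+O(\eps^3),
\]
which is positive for small $\eps>0$. Fix such an $\eps$. The curvature schedules $\mu I+(1-\mu/L)H^\eps$ tend to $H^\eps$ as $\mu\downarrow0$, and $\Gamma$ is monotone in $\mu$. Hence $\lim_{\mu\downarrow0}\Gamma\ge\|x_h\|>1$. \qed

\section{Proof of Proposition \ref{prop:fast}}

Take two trajectories of $f^{(c)}$ with the same momentum. Their difference is a trajectory from rest with force $H_tx_t$, where $H_t$ is the average of $\nabla^2f^{(c)}$ over the segment joining them. Together with Lemma \ref{lem:gronwall}, this gives
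\[
\|\Phi_{f^{(c)}}(\theta,p)-\Phi_{f^{(c)}}(\theta',p')\|\le\Gamma\|\theta-\theta'\|+S\|p-p'\| .
\]
Compare two runs of FA-HMC, and let $\Xi_j$ collect the vectors $\xi,\xi^{(1)},\dots,\xi^{(N)}$ of iteration $j$. By Cauchy--Schwarz, $\sum_cw_c\|p^{(c)}_j-p'^{(c)}_j\|\le\|\Xi_j-\Xi_j'\|$. Iterating and averaging over the nodes gives
\[
\|\theta_r-\theta'_r\|\le\Gamma^{Tr}\|\theta_0-\theta'_0\|+S\sum_{j=1}^{Tr}\Gamma^{Tr-j}\|\Xi_j-\Xi'_j\| .
\]
Taking $\Xi=\Xi'$ proves the contraction in $\W$. Existence of $\nu$ follows from Banach's fixed point theorem, and uniqueness from the pathwise bound.

Taking $\theta_0=\theta_0'=0$ shows that $\theta_r$ is a Lipschitz function of a standard Gaussian vector, with squared Lipschitz constant at most $S^2/(1-\Gamma^2)$. The standard Gaussian has log-Sobolev constant $1$ \citep{gross}. So $\nu_r$ has constant at most $S^2/(1-\Gamma^2)$, and the inequality passes to the weak limit $\nu$.

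For the last claim, run stationary exact HMC for $f$ with the same momenta. Its position has law $\pi_f$ at all times. By Lemma \ref{lem:gronwall}, replacing $f$ by $f^{(c)}$ in one of its trajectories moves the end point by at most $hS\zeta_c$ in $L^2$, where $\zeta_c=\|\nabla f^{(c)}-\nabla f\|_{L^2(\pi_f)}$. The $L^2$ distance $D_r$ between the two chains therefore satisfies
\[
D_{r+1}\le\Gamma^TD_r+\frac{1-\Gamma^T}{1-\Gamma}\,hS\sum_cw_c\zeta_c .
\]
Letting $r\to\infty$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:slow}}

Steps 1 and 2 construct a time-dependent convex potential, in a fixed dimension, whose noiseless dynamics has a trap. Steps 3 to 5 make FA-HMC simulate this dynamics with a time-independent potential. Step 6 tunes a parameter so that the trap carries half of the stationary mass.

We first record the harmonic case. For $0<\lambda<4/\eta^2$ (any $\lambda>0$ if $\eta=0$), the trajectory with force $\lambda y_t-b$ is
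\begin{equation}\label{eq:harmonic}
y_t=\cos(\omega t)\,y_0+\sigma\sin(\omega t)\,p+(1-\cos\omega t)\,b/\lambda .
\end{equation}
Here $\omega=\frac2\eta\arcsin(\eta\sqrt\lambda/2)$ and $\sigma=\eta/\sin(\omega\eta)$ if $K<\infty$, while $\omega=1/\sigma=\sqrt\lambda$ if $K=\infty$. In particular $M(\lambda)=\cos\omega h$. Since $|M(\mu)|\le1<\Gamma$, we have $\mu<L$. Define
\[
\Lambda=\{\lambda:\ \mu<\lambda<\min(L,4/\eta^2),\ |M(\lambda)|<1\}.
\]
This is a nonempty open interval with finitely many points removed. Fix $\lambda_0\in\Lambda$. If $T$ is odd, take $\lambda_0$ so close to $\mu$ that $\Gamma^{T-1}M(\lambda_0)>1$.

From now on, $t\in[0,Th)$ is the time within a round, and $\ell$ is extended with period $h$. A \emph{noiseless round} consists of $T$ consecutive trajectories, each started from rest.

\subsection*{Step 1: A closed orbit}

Put $\alpha=1$ if $T$ is even and $\alpha=M(\lambda_0)^{-1/(T-1)}$ if $T$ is odd. Then $1\le\alpha<\Gamma$. Choose a schedule $H$, in some dimension $d_0$, and a unit vector $e$ with $\|M[H]e\|>\alpha$. By continuity of $M$, we may assume that $H$ is continuous in $t$ and has spectrum in a compact subinterval of $(\mu,L)$. Now move $H$ along the segment towards the constant schedule $\lambda_0I$. Since $|M(\lambda_0)|<1$, we can stop where $\|M[H]e\|=\alpha$.

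Let $O$ be a symmetric orthogonal matrix exchanging $e$ and $M[H]e/\alpha$. The schedule $OHO$ has matrix $OM[H]O$, which maps $M[H]e$ to $\alpha^2e$. Play the pair of schedules $H$, $OHO$ a total of $\lfloor T/2\rfloor$ times. If $T$ is odd, finish with $\lambda_0I$. Call the concatenation $(H_t)_{0\le t<Th}$. The noiseless round from $e$ with force $H_tx_t$ then ends at $e$. Denote this orbit by $\bar x_t$.

\subsection*{Step 2: Making the orbit attracting}

We keep the force along the orbit and change the Hessian there to $\lambda_0I$. Given $\iota>0$, there is a smooth radial function $\chi:\R^{d_0}\to[0,1]$ that equals $1$ on the unit ball, is supported in a ball of some radius $R/2$, and satisfies
\[
\|v\|\,\|\nabla\chi(v)\|+\|v\|^2\|\nabla^2\chi(v)\|\le\iota .
\]
A slowly varying function of $\log\|v\|$ will do. Put $D_t=H_t-\lambda_0I$ and $E_t(v)=\frac12\langle v,D_tv\rangle$. If $\bar x_t\neq0$, define
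\[
B^0_t(v)=\chi\Big(\frac v{R\|\bar x_t\|}\Big)E_t(v)-\sum_{\pm}\chi\Big(\frac{R(v\pm\bar x_t)}{\|\bar x_t\|}\Big)E_t(v\pm\bar x_t).
\]
If $\bar x_t=0$, put $B_t^0=0$.

The two subtracted terms have disjoint supports, and the first cutoff equals $1$ on both. So at every point $\nabla^2B_t^0$ is within $2\iota L$ of a matrix $aD_t$ with $a\in[0,1]$. The function $B^0_t$ is even. On the ball $\|v-\bar x_t\|\le\|\bar x_t\|/R$ it equals $E_t(v)-E_t(v-\bar x_t)$, so its gradient there is the constant $D_t\bar x_t$.

For $R'\ge2\max_t\|\bar x_t\|$, define also
\[
B_t^1(v)=\chi(v/R')\langle D_t\bar x_t,v\rangle .
\]
This function has the same gradient on that ball, and its Hessian is $O(1/R')$. For $\gamma\in[0,1]$ put
\[
B^\gamma_t=(1-\gamma)B^0_t+\gamma B^1_t,\qquad G^\gamma_t(v)=\tfrac12\lambda_0\|v\|^2+B^\gamma_t(v).
\]
For small $\iota$ and large $R'$, all Hessians $\nabla^2G^\gamma_t$ have spectrum in one compact subinterval of $(\mu,L)$. Let $\Psi_\gamma(v)$ be the end point of the noiseless round from $v$ with force $\nabla G^\gamma_t$. Since $\nabla G_t^\gamma(\bar x_t)=H_t\bar x_t$, we have $\Psi_\gamma(e)=e$.

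Let $\Delta_t$ be the difference between the orbits of $v$ and $e$. Lemma \ref{lem:gronwall} gives $\|\Delta_t\|\le C\|v-e\|$. The force on $\Delta_t$ is exactly $\lambda_0\Delta_t$, except at times when $0<\|\bar x_t\|\le CR\|v-e\|$. At those times it differs from $\lambda_0\Delta_t$ by at most $L\|\Delta_t\|$, and the $\ell$-measure of those times tends to zero as $v\to e$. A second use of Lemma \ref{lem:gronwall} gives, uniformly in $\gamma$,
\[
\Psi_\gamma(v)-e=M(\lambda_0)^T(v-e)+o(\|v-e\|).
\]
For $\gamma=1$ the force is always $\lambda_0\Delta_t+O(\|\Delta_t\|/R')$, so $\Psi_1$ is a global contraction once $R'$ is large. Fix such an $R'$. We obtain $q,\varrho\in(0,1)$ with
\begin{equation}\label{eq:trap}
\|\Psi_\gamma(v)-e\|\le q\|v-e\|\qquad\text{whenever }\|v-e\|\le\varrho\text{ or }\gamma=1 .
\end{equation}
Set $\delta_0=(1-q)\varrho/3$.

\subsection*{Step 3: The clock}

For $n\ge2$, choose $b_1,\dots,b_N\in\R^n$ with $\sum_cb_c=0$ and $\|b_c\|=\beta\sqrt n$. For $\lambda\in\Lambda$, consider FA-HMC with local potentials $\frac\lambda2\|y\|^2-\langle b_c,y\rangle$ on $\R^n$. The average momentum is standard Gaussian. By \eqref{eq:harmonic}, the server's chain is therefore a stable autoregression with stationary law $N(0,\sigma^2I_n)$.

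Each local momentum has variance $1+(1-\rho)(N-1)$ per coordinate. Write $t=jh+t'$ with $0\le t'<h$, and put $a=\cos^j(\omega h)\cos(\omega t')$. Iterating \eqref{eq:harmonic} shows that, in stationarity, the position $y_t^{(c)}$ of any node satisfies $\E\|y^{(c)}_t\|^2/n=s_\lambda(t)$, where
\begin{equation}\label{eq:clock}
s_\lambda(t)=\sigma^2+\sigma^2(1-\rho)(N-1)(1-a^2)+(\beta/\lambda)^2(1-a)^2 .
\end{equation}
The right side is positive, continuous in $t$, and analytic in $\lambda$ on all of $(0,4/\eta^2)$.

If $\lambda$ is so small that $\omega h<\pi/2$, then $a$ is positive and strictly decreasing in $t$. Since $(\rho,\beta)\ne(1,0)$, the function $s_\lambda$ is then strictly increasing. So for $t_1\ne t_2$, the analytic function $\lambda\mapsto s_\lambda(t_1)-s_\lambda(t_2)$ is not identically zero. It follows that
\begin{equation}\label{eq:separate}
\text{for all }t_1\ne t_2\text{ there is }\lambda\in\Lambda\text{ with }s_\lambda(t_1)\ne s_\lambda(t_2).
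\end{equation}

Next choose finitely many disjoint compact sets $I_i\subset[0,Th)$ and points $t_i\in I_i$. If $K<\infty$, the sets are the singletons of the $TK$ evaluation times. If $K=\infty$, they are short closed intervals that avoid the multiples of $h$ and cover all but a set of small measure.

By \eqref{eq:separate} and compactness of $\bigcup_{i\ne i'}I_i\times I_{i'}$, there are $\lambda_1,\dots,\lambda_m\in\Lambda$ such that $s=(s_{\lambda_1},\dots,s_{\lambda_m})$ maps the $I_i$ to disjoint compact sets. Choose smooth functions $\phi_i:\R^m\to[0,1]$, with disjoint compact supports in $(0,\infty)^m$, such that $\phi_i=1$ on $s(I_i)$. Define
\[
V^\gamma(v,z)=\sum_i\phi_i(z)B^\gamma_{t_i}(v),\qquad v\in\R^{d_0},\ z\in\R^m .
\]
Put $C_T=TS\cosh^T(\sqrt L\,h)$. We can choose the $I_i$ so that, for all $\gamma$,
\begin{equation}\label{eq:approx}
\int_{[0,Th)}\sup_v\|\nabla_vV^\gamma(v,s(t))-\nabla B^\gamma_t(v)\|\,\ell(dt)\le\frac{\delta_0}{2C_T}.
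\end{equation}
Indeed, for $K<\infty$ the left side is zero. For $K=\infty$, the maps $t\mapsto\nabla B^0_t$ and $t\mapsto\nabla B^1_t$ are bounded and uniformly continuous in the supremum norm between consecutive multiples of $h$. This includes the zeros of $\bar x_t$, because $\sup_v\|\nabla B^\gamma_t(v)\|\le C\|\bar x_t\|$. So the integrand is uniformly small on short intervals $I_i$. Off these intervals it is bounded by a constant that does not depend on the $\lambda_l$ or the $\phi_i$.

\subsection*{Step 4: The potentials}

Write $\theta=(x,y_1,\dots,y_m)\in\R^{d_0}\times(\R^n)^m$ and $u=x/(\eps\sqrt n)$, where $\eps>0$ is small. Define
\begin{align*}
f^{(c)}(\theta)={}&\frac{\lambda_0}2\|x\|^2+\sum_{l=1}^m\Big(\frac{\lambda_l}2\|y_l\|^2-\langle b_c,y_l\rangle\Big)\\
&+\eps^2n\,V^\gamma\Big(u,\frac{\|y_1\|^2}n,\dots,\frac{\|y_m\|^2}n\Big).
\end{align*}
This has dimension $d_0+mn$. Any other large $d$ is reached by appending fewer than $m$ independent coordinates of curvature $\lambda_0$, which play no further role. Below, $C$ and the constants in $O(\cdot)$ do not depend on $\eps$, $n$ or $\gamma$.

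The function $V^\gamma$ is smooth and compactly supported. As a function of $(u,y/\sqrt n)$, it therefore has derivatives of orders one to three bounded by $C$ in operator norm. The Hessian of $f^{(c)}$ has the following blocks:
\begin{itemize}
\item the $xx$ block is a convex combination of $\lambda_0I$ and the matrices $\nabla^2G^\gamma_{t_i}(u)$;
\item the $xy$ block is $O(\eps)$;
\item the $yy$ block is $\operatorname{diag}(\lambda_lI_n)+O(\eps^2)$.
\end{itemize}
So Assumption \ref{as:convex} holds for small $\eps$. The third derivative of $f^{(c)}$ is $O(1/(\eps\sqrt n))$. Since $\|p\|\le\sqrt d\,\|p\|_\infty$, Assumption \ref{as:hess} holds with $L_H=O(1/\eps)$. The difference $\nabla f^{(c)}-\nabla f$ is constant, with norm $\beta\sqrt{mn}\le\beta\sqrt d$. The last term of $f^{(c)}$ vanishes near $y=0$, so $\theta^*=0$.

\subsection*{Step 5: FA-HMC follows $\Psi_\gamma$}

Let $\tilde\theta$ be the stationary Gaussian chain obtained by deleting $V^\gamma$ and using the same momenta. The deleted force has $x$-part $O(\eps\sqrt n)$ and $y$-part $O(\eps^2\sqrt n)$. In one round, $\theta-\tilde\theta$ is multiplied by a diagonal matrix with entries $M(\lambda_l)^T$, $0\le l\le m$, and receives errors of these two orders. All these entries have modulus less than one.

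Consequently the chain started from a point is tight. Its round map is continuous, so it has a stationary law by the Krylov--Bogolyubov theorem. Take any stationary law and extend the chain, with its momenta, to all $r\in\mathbb Z$. Summing the geometric series gives, almost surely, for all nodes and all times in a round,
\begin{equation}\label{eq:shadow}
\|x^{(c)}_t-\tilde x^{(c)}_t\|\le C\eps\sqrt n,\qquad\|y^{(c)}_t-\tilde y^{(c)}_t\|\le C\eps^2\sqrt n .
\end{equation}
In particular, every stationary law has second moment at most $Cd$.

Within a round, each block of $\tilde y^{(c)}_t$ is a linear combination, with bounded coefficients, of $b_c$ and of $2T+1$ independent $N(0,I_n)$ vectors. Apply Bernstein's inequality to the finitely many inner products of these vectors, and a Gaussian tail bound to the $x$-parts of the momenta. For some $c_\eps>0$ and all large $n$, the following statements hold with probability at least $1-e^{-c_\eps n}$:
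\begin{itemize}
\item $\big|\|\tilde y^{(c)}_{l,t}\|^2/n-s_{\lambda_l}(t)\big|\le\eps$ for all $c$, $l$ and $t$;
\item the $x$-part of every momentum in the round has norm at most $\eps^2\sqrt n$.
\end{itemize}
On this event, \eqref{eq:shadow} shows that every node's clock reading $z_t=(\|y^{(c)}_{l,t}\|^2/n)_l$ is within $C\eps$ of $s(t)$.

The rescaled position $u$ of a node follows trajectories with force $\lambda_0u+\nabla_vV^\gamma(u,z_t)$ and with momenta of norm at most $\eps$. Compare these with the noiseless round, using Lemma \ref{lem:gronwall} $T$ times together with \eqref{eq:approx}. Every node ends within $\delta_0/2+C\eps$ of $\Psi_\gamma(u_0)$, and so does their average. Now fix $\eps$ small enough for Step 4 and for $C\eps\le\delta_0/2$. Write $u_r$ for the rescaled $x$-part of $\theta_r$. For all large $n$, every $\gamma$ and every stationary law $\nu$,
\begin{equation}\label{eq:follow}
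\PP_\nu\big(\|u_1-\Psi_\gamma(u_0)\|>\delta_0\big)\le e^{-c_\eps n}.
\end{equation}

\subsection*{Step 6: Balancing the two halves}

Define
\[
A=\{\theta:\|u-e\|\le\varrho-2\delta_0\},\qquad A'=\{\theta:\|u-e\|\ge\varrho\}.
\]
These sets are at distance $2\delta_0\eps\sqrt n$. Let $\psi$ be a continuous function of $u$, with values in $[0,1]$, that equals $1$ on $A$ and $0$ on $A'$. We look for $\gamma$ and a stationary law with $\nu(\psi)=1/2$.

At $\gamma=0$ the potentials are even in $x$, so some stationary law is symmetric under $x\mapsto-x$. Since $\varrho<1=\|e\|$, we have $\psi(u)+\psi(-u)\le1$. This law therefore has $\nu(\psi)\le1/2$.

At $\gamma=1$, take any stationary law. By \eqref{eq:shadow}, $\|u_0-e\|\le C$ with probability tending to one as $n\to\infty$. For each fixed $r$, \eqref{eq:trap} and \eqref{eq:follow} then give
\[
\|u_r-e\|\le Cq^r+\frac{\delta_0}{1-q}=Cq^r+\frac\varrho3
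\]
with probability tending to one. Since $\varrho-2\delta_0=(1+2q)\varrho/3>\varrho/3$, stationarity gives $\nu(A)\to1$. So $\nu(\psi)\ge1/2$ for large $n$.

Fix such an $n$. Let $\mathcal C_-$ be the set of $\gamma$ that have a stationary law with $\nu(\psi)\le1/2$, and define $\mathcal C_+$ likewise with $\nu(\psi)\ge1/2$. These sets are nonempty and cover $[0,1]$. They are closed, because the stationary laws are uniformly tight and the round map is jointly continuous in $(\gamma,\theta)$. As $[0,1]$ is connected, some $\gamma$ lies in both. A mixture of its two stationary laws is a stationary law $\nu$ with $\nu(\psi)=1/2$.

Finally, $q\varrho+\delta_0=\varrho-2\delta_0$. So \eqref{eq:trap} and \eqref{eq:follow} give
\[
\PP_\nu(\theta_0\notin A',\ \theta_1\notin A)\le e^{-c_\eps n}.
\]
This bounds the probability of leaving $A$. By stationarity it also gives $\nu(A)+\nu(A')\ge1-e^{-c_\eps n}$. Since $\nu(\psi)=1/2$, both $\nu(A)$ and $\nu(A')$ are at most $1/2$. Hence both are at least $1/2-e^{-c_\eps n}$. As $d=O(n)$, all the requirements of Definition \ref{def:meta} hold. \qed

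\section{Proofs of Propositions \ref{prop:single} and \ref{prop:diverge}}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Mollification preserves both assumptions, and the conclusion passes to the limit. So we may take $f$ smooth and $g\in C_c^\infty$. Constants below depend only on $\mu,L,L_H,h$.

Put $X=\partial_\theta\Phi_f$ and $Y=\partial_p\Phi_f$. A solution of $\ddot x=-H_tx$ with $H_t\preceq LI$ satisfies $\frac{d^2}{dt^2}\|x\|\ge-L\|x\|$ wherever $x\ne0$. Sturm comparison therefore gives $\|Y^{-1}\|\le\sqrt L/\sin(\sqrt L\,h)$.

Averaging the square of Assumption \ref{as:hess} over $p\in\{\pm1\}^d$ shows that $\nabla^2f$ is $L_H$-Lipschitz in the Frobenius norm. Differentiate the variational equation $\ddot Y_t=-\nabla^2f(x_t)Y_t$ and apply Lemma \ref{lem:gronwall}. This shows that the derivative of $Y$ along any unit direction in $(\theta,p)$ has Frobenius norm at most $C$.

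Fix $\theta$ and a unit vector $e$, and let $W(p)=Y^{-1}Xe$. Differentiate $YW=Xe$ in $p$. By symmetry of second derivatives, $Y\nabla_pW$ is the derivative of $Y$ in the direction $(e,-W)$. Thus $\|W\|^2+\|\nabla_pW\|_F^2\le C_1$. Gaussian integration by parts gives
\[
\partial_ePg(\theta)=\E\langle\nabla_p(g\circ\Phi_f),W\rangle=\operatorname{Cov}\big(g\circ\Phi_f,\ \langle p,W\rangle-\operatorname{div}W\big).
\]
The second argument has variance $\E\|W\|^2+\E\operatorname{tr}[(\nabla_pW)^2]\le C_1$. Hence $\|\nabla Pg\|^2\le C_1(P(g^2)-(Pg)^2)$. Integrate against the invariant law $\pi_f$, which satisfies the Poincar\'e inequality with constant $1/\mu$:
\[
\mu\Var_{\pi_f}(Pg)\le C_1\big(\Var_{\pi_f}(g)-\Var_{\pi_f}(Pg)\big).
\]
The claim follows with $c_*=\mu/(\mu+C_1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diverge}]
Let $g(\theta)=L\theta$ for $\theta\ge0$ and $g(\theta)=\mu\theta$ for $\theta<0$. Let $(f^{(1)})'$ be the convolution of $g$ with a smooth even probability density of compact support, and put $f^{(2)}(\theta)=f^{(1)}(-\theta)$. Both assumptions hold, and $f'(\theta)=(L+\mu)\theta/2$.

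First use the unsmoothed forces and start from rest at $\theta>0$. For any allowed length $h$, node 1 ends at
\[
-\theta\sqrt\kappa\,\sin\Big(\frac{\sqrt L\,h-\pi/2}{\sqrt\kappa}\Big)\le-\frac2\pi\Big(10-\frac\pi2\Big)\theta\le-5\theta .
\]
For any allowed length $h'$, node 2 ends at $\theta\cos(\sqrt\mu\,h')\in[0,\theta]$. So the average has modulus at least $2\theta$. The case $\theta<0$ is symmetric.

Smoothing changes the forces by a bounded amount. Lemma \ref{lem:gronwall} therefore gives $|\theta_{r+1}|\ge2|\theta_r|-Z_r$, where $Z_r=C(1+|p^{(1)}_r|+|p^{(2)}_r|)$. Hence $|\theta_r|\ge2^r(|\theta_0|-Z)$ with $Z=\sum_{j\ge0}2^{-j-1}Z_j$. The mean of $Z$ is bounded uniformly in $\rho$, and Markov's inequality for the event $Z>|\theta_0|/2$ finishes the proof.
\end{proof}

\end{document}
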